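# REGULARIZERS PRESERVING UNIQUENESS IN NONMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a polyhedron having a vertex and describe all strongly convex regularizers which, wherever they are centred, preserve global unique solvability of affine problems. The description is an angle condition, and it also ensures unique solvability of the perturbed problems for smooth Lipschitz mappings of $P_0$ type. Such regularizers exist for matroid base polytopes and regular polytopes, but not for non-simplicial pointed polyhedral cones or Birkhoff polytopes of order at least three.

*Key words and phrases.* Variational inequalities, nonmonotone mappings, regularization method, uniqueness of solutions, coherent orientation.

## 1. Introduction and preliminaries

Let $K$ be a nonempty convex polyhedron in $E=R^n$, let $G:K\to E$ be a mapping, and let $q\in E$. The variational inequality problem (VI for short) is to find $x^*\in K$ such that

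$$\langle G(x^*)+q,\,y-x^*\rangle\ge 0\quad\forall y\in K. \tag{1.1}$$

Given a strongly convex function $\mu:E\to R$, a centre $a\in E$ and a number $\varepsilon>0$, the regularization method replaces it with the problem of finding $z^\varepsilon\in K$ such that

$$\langle G(z^\varepsilon)+q,\,y-z^\varepsilon\rangle+\varepsilon[\mu(y-a)-\mu(z^\varepsilon-a)]\ge 0\quad\forall y\in K. \tag{1.2}$$

Equivalently, $0\in G(z^\varepsilon)+q+\varepsilon\partial\mu(z^\varepsilon-a)+N_K(z^\varepsilon)$, where $N_K$ denotes the normal cone. An equilibrium problem whose bifunction $f(x,y)$ is convex and differentiable in $y$ takes these forms with $G(x)=\nabla_yf(x,x)$ and $q=0$.

Konnov (Ref. [6]) justified the method without monotonicity, for a general $\mu$, under a coercivity condition which here reads as follows.

**(H)** *There is $r>0$ such that for each $x\in K$ with $\mu(x-a)>r$ some $y\in K$ satisfies $\mu(y-a)<\mu(x-a)$ and $\langle G(x)+q,y-x\rangle\le0$.*

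This condition gives existence and subsequential convergence of the points $z^\varepsilon$, but not their uniqueness. Uniqueness is known for $P_0$-mappings on orthants and boxes; see Refs. [2], [10]. There are block versions for Cartesian products (see Ref. [1] and Ref. [3], Sections 3.5 and 12.2), but for a single factor, such as a simplex, the block condition is just monotonicity.

Unique solvability of the affine problem (1.1) itself, for all $q$, is understood on every polyhedron. Robinson (Ref. [12]) characterized it by the signs of determinants attached to the faces; see also Refs. [7], [8] for related determinant conditions. It is then natural to ask whether regularization can destroy this property, and whether the freedom in choosing $\mu$ allows one to prevent that.

We call $\mu$ *admissible* for $K$ if the following holds: whenever $G$ is linear and VI (1.1) has exactly one solution for each $q$, problem (1.2) has at most one solution for all $q$, $a$ and $\varepsilon>0$. For quadratic $\mu$ the centre is immaterial, since it can be absorbed in $q$.

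In this paper, we find all admissible functions, smooth or not, for every polyhedron having a vertex. Their existence turns out to be equivalent to the solvability of finitely many linear inequalities by a positive definite matrix. Each admissible function makes (1.2) uniquely solvable for continuously differentiable Lipschitz mappings of $P_0$ type, and satisfies **(H)** if the solution set is nonempty and bounded. For such mappings, the $P_0$ theory thus extends to products of simplices, all other matroid base polytopes, and regular polytopes. On the other hand, orthants are, up to a linear change of variables, the only pointed polyhedral cones with an admissible function, and on an orthant this function must be separable.

A different property of quadratic regularization on polytopes, the invariance of faces along the trajectory of a linear program, was characterized geometrically in Ref. [5].

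## 2. Angle conditions

We shall use the following basic assumptions throughout.

**(B)** *$K$ is a convex polyhedron having at least one vertex, and $\mu:E\to R$ is strongly convex with constant $\kappa>0$.*

For a nonempty face $F$ of $K$, including $K$ itself, set $L_F=\operatorname{span}(F-F)$. Let $\mathcal L$ be the family of these subspaces. For a matrix $A$ and $L\in\mathcal L$, set

$$A_L=\Pi_LA|_L,\qquad d_L(A)=\det A_L,\qquad d_{\{0\}}(A)=1,$$

where $\Pi$ denotes the Euclidean projection. In any basis $\{w_i\}$ of $L$, the determinant of the matrix $(\langle Aw_i,w_j\rangle)$ has the sign of $d_L(A)$. Set

$$\mathcal P(K)=\{A\mid d_L(A)>0\quad\forall L\in\mathcal L\}$$

and let $\mathcal P_0(K)$ be the closure of this open set. For an orthant these are the classes of $P$- and $P_0$-matrices. Since $\{0\}\in\mathcal L$, Robinson's theorem (Ref. [12]; see also Ref. [3], Section 4.3) takes the following form.

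**Proposition 2.1.** VI (1.1) with $G(x)=Ax$ has exactly one solution for each $q$ if and only if $A\in\mathcal P(K)$. The solution is then a continuous piecewise affine function of $q$.

This property may be lost under every twice continuously differentiable regularizer, even one chosen with knowledge of $A$.

**Example 2.2.** Let $K\subset R^3$ be the cone generated by the six vectors $r_j=(1,\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, with indices modulo 6, and let

$$\langle Ax,y\rangle=1.1x_1y_1-x_2y_2-x_3y_3+0.4\sqrt3\,(x_2y_3-x_3y_2).$$

Then $\det A>0$ and

$$\langle Ar_j,r_j\rangle=0.1,\qquad \langle Ar_j,r_{j+1}\rangle=1.2,\qquad\langle Ar_{j+1},r_j\rangle=0,$$

so $A\in\mathcal P(K)$. Take any strongly convex $\mu\in C^2$, and set $a=0$, $Q=\mu''(0)$. We have $\sum r_jr_j^T=\operatorname{diag}(6,3,3)$, and the symmetric part of $\sum r_jr_{j+1}^T$ is $\operatorname{diag}(6,1.5,1.5)$. Hence, for some $j$,

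$$0<\langle Qr_j,r_j\rangle+\langle Qr_{j+1},r_{j+1}\rangle\le4h,\quad\text{where } h=\langle Qr_j,r_{j+1}\rangle .$$

For $\varepsilon=0.1/h$, the determinant of $A+\varepsilon Q$ in the basis $r_j,r_{j+1}$ is at most $0.3^2-1.3\cdot0.1<0$. So the Jacobian determinant of the normal mapping

$$y\mapsto A\Pi_Ky+\varepsilon\mu'(\Pi_Ky)+y-\Pi_Ky$$

is negative at some points projecting onto this facet near the origin, while it equals 1 inside the polar cone. A continuous injective mapping of $R^3$ cannot have Jacobians of both signs. Therefore (1.2) has at least two solutions for some $q$.

We now introduce the condition which excludes such behaviour. A *wall* of $L\in\mathcal L$ is a member $M\in\mathcal L$ which is a hyperplane in $L$. We denote by $\nu_M\in L$ its unit normal. By **(B)**, each $L\ne\{0\}$ has a wall. A pair $u,v\in L$ is said to be

(a) *conformal in $L$* if $\langle\nu_M,u\rangle\langle\nu_M,v\rangle\ge0$ for each wall $M$ of $L$;

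(b) *strictly conformal in $L$* if all these inequalities are strict.

Each conformal pair is a limit of strictly conformal pairs $(u+sw,v+sw)$, $s\searrow0$, where $w\in L$ is close to $u+v$ and lies in no wall. A pair is called *conformal* if it is conformal in some $L\in\mathcal L$.

**(S)** *For each $x\in E$ and each conformal pair $u,v$, it holds that*

$$\mu(x+u+v)+\mu(x)\ge\mu(x+u)+\mu(x+v). \tag{2.1}$$

This is an inequality of supermodular type. Set

$$\mathcal Q(K)=\{Q=Q^T\mid\langle Qu,v\rangle\ge0\ \text{ for all conformal pairs }u,v\}.$$

Taking $u=v$ shows that these matrices are positive semidefinite on $L_K$. Let $\mathcal Q_+(K)$ consist of those which are positive definite on $L_K$. They define the scalar products in which no conformal pair makes an obtuse angle.

**Proposition 2.3.** The cone $\mathcal Q(K)$ is polyhedral. A function $\mu\in C^2$ satisfies **(S)** if and only if $\mu''(x)\in\mathcal Q(K)$ for all $x$. Some strongly convex function satisfies **(S)** if and only if $\mathcal Q_+(K)\neq\emptyset$, and it can then be chosen quadratic.

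*Proof.* A pair is conformal in $L$ exactly when it lies in one of the cones obtained by prescribing a weak sign for each $\langle\nu_M,\cdot\rangle$. There are finitely many such cones and each is finitely generated, so $\mathcal Q(K)$ is defined by finitely many inequalities. The second assertion holds because the difference between the two sides of (2.1) equals

$$\int_0^1\!\!\int_0^1\langle\mu''(x+su+tv)u,v\rangle\,ds\,dt.$$

Convolution with a smooth compactly supported probability density preserves both **(S)** and strong convexity, so **(S)** yields a matrix in $\mathcal Q_+(K)$. Conversely, such a matrix becomes positive definite on $E$ after adding a large multiple of $\Pi_{L_K^\perp}$. □

The next two properties are the basis of our results.

**Proposition 2.4.** If $A\in\mathcal P_0(K)$ and $Q\in\mathcal Q_+(K)$, then $A+Q\in\mathcal P(K)$.

*Proof.* Set $g_L(t)=d_L(A+tQ)$. We first show that, for $L\neq\{0\}$,

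$$g_L(t)=0\ \text{ and }\ g_M(t)>0\text{ for all walls }M\text{ of }L\quad\Longrightarrow\quad g_L'(t)>0. \tag{2.2}$$

The adjugate of the singular operator $(A+tQ)_L$ has rank at most one, so it equals $uv^T$ with $u,v\in L$. In an orthonormal basis of $L$ containing $\nu_M$, the number $g_M(t)$ is a diagonal cofactor. Hence

$$0<g_M(t)=\langle\nu_M,u\rangle\langle\nu_M,v\rangle,$$

and the pair $u,v$ is strictly conformal. Then $u\neq 0$ and the pair $u,v-su$ is conformal for small $s>0$. By Jacobi's formula,

$$g_L'(t)=\langle Qu,v\rangle\ge s\langle Qu,u\rangle>0,$$

which proves (2.2).

Let $A\in\mathcal P(K)$. At the first positive zero of $g_L$ we would have $g_L'\le0$. Induction on $\dim L$ and (2.2) therefore give $g_L>0$ on $[0,\infty)$ for all $L$.

Now let $A\in\mathcal P_0(K)$. Passing to the limit in the previous case gives $g_L\ge0$ on $[0,\infty)$, so $g'_L=0$ at each positive zero. The same induction shows that there is no such zero. □

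**Proposition 2.5.** Let $L\in\mathcal L$ and let $u,v\in L$ be linearly independent. Suppose that the segment $[u,v]$ meets no member of $\mathcal L$ properly contained in $L$. If $\langle p,v\rangle>0$, then there exists $A\in\mathcal P(K)$ such that $Au-p\in L^\perp$.

*Proof.* We construct the bilinear form $\langle Ax,y\rangle$ in three steps.

First we treat the subspaces properly contained in $L$. Let $T=\operatorname{span}\{u,v\}$ and let $\sigma$ be a symmetric positive semidefinite form on $E$ with kernel $T$. Choose linear forms $\alpha,\beta$ with

$$\alpha(u)=0,\quad\alpha(v)=1,\quad\beta(u)=-1,\quad\beta(v)=0,$$

and set $\gamma=\alpha-\beta$, so that $\gamma(u)=\gamma(v)=1$. For $\lambda>0$, set

$$b_0(x,y)=\alpha(x)\beta(y)+\lambda\sigma(x,y).$$

Then $b_0(u,\cdot)=b_0(\cdot,v)=0$, and $b_0$ is symmetric and positive definite on $\ker\gamma$. Let $M\in\mathcal L$, $M\subsetneq L$. By assumption, $M\cap T$ is either $\{0\}$ or a line spanned by $w=su+tv$ with $st<0$. In the latter case $\alpha(w)\beta(w)=-st>0$. In both cases the determinant of $b_0$ on $M$ is a polynomial in $\lambda$ with positive leading coefficient. Fix $\lambda$ so that all these determinants are positive.

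Next we treat the subspaces $M\in\mathcal L$ with $M\not\subset L$. Choose a linear form $\ell$ which vanishes on $L$ but does not vanish identically on any of them. Set

$$b_1(x,y)=b_0(x,y)+\tau[\ell(x)\ell(y)+\ell(x)\gamma(y)-\gamma(x)\ell(y)].$$

Then $b_1=b_0$ on $L\times L$. Consider the determinant of $b_1$ on $M\not\subset L$ as a polynomial in $\tau$. If $\ell$ and $\gamma$ are independent on $M$, take them as the first two coordinates. The leading coefficient is then the determinant of $b_0$ on $M\cap\ker\ell\cap\ker\gamma$, which is positive. Otherwise $\gamma$ is a multiple of $\ell$ on $M$, and the added term is $\tau\ell(x)\ell(y)$. With $\ell$ as the first coordinate, the leading coefficient is the determinant of $b_0$ on $M\cap\ker\ell\subset\ker\gamma$, which is again positive. Fix $\tau$ so that $b_1$ has a positive determinant on each $M\in\mathcal L\setminus\{L\}$.

Finally, set

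$$\langle Ax,y\rangle=\theta b_1(x,y)+\gamma(x)\langle p,y\rangle,$$

with $\theta>0$ so large that $d_M(A)>0$ for all $M\ne L$. Clearly $\langle Au,y\rangle=\langle p,y\rangle$ for $y\in L$. Let $w_2,\dots,w_k$ be a basis of $L\cap\ker\gamma$. Use the basis $u,w_2,\dots,w_k$ of $L$ for the argument $x$, and the basis $v,w_2,\dots,w_k$ for $y$. The transition between them has determinant 1, since $v-u\in\ker\gamma$. As $\langle Aw_i,v\rangle=0$, the resulting matrix is block triangular, with determinant

$$\langle p,v\rangle\,\theta^{k-1}\det(b_0(w_i,w_j))>0.$$

Hence $d_L(A)>0$ as well. □

We can take $\langle p,u\rangle<0$ here, so $\mathcal P(K)$ contains matrices which are not monotone on $K$ whenever $\dim K\ge2$.

We now examine **(S)** for particular sets. A function is called *separable* if it has the form $\sum_i\mu_i(x_i)$.

**Theorem 2.6.** Let $K$ be as in **(B)**. Then:

(i) All separable strongly convex functions satisfy **(S)** if and only if

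$$L\cap\{x\mid x_i=0\}\in\mathcal L\quad\forall L\in\mathcal L,\ i=1,\dots,n. \tag{2.3}$$

This holds for boxes and for base polytopes of matroids. For a box with nonempty interior, only separable functions satisfy **(S)**.

(ii) $\mathcal Q_+(K)$ is nonempty if $\dim K=2$, and contains the identity if $K$ is a regular polytope.

(iii) If (2.3) holds or $K$ is as in (ii), then $\mathcal P_0(K)=\{A\mid d_L(A)\ge0\ \ \forall L\in\mathcal L\}$.

*Proof.* (i) Under (2.3), each conformal pair satisfies $u_iv_i\ge0$ for all $i$, and (2.1) follows from the convexity of each $\mu_i$. Conversely, if all positive diagonal matrices lie in $\mathcal Q(K)$, then passing to the limit gives $u_iv_i\ge0$ for all conformal pairs. If $L\cap\{x_i=0\}\notin\mathcal L$, this hyperplane of $L$ contains a point lying in no wall. Two nearby points on opposite sides of the hyperplane form a conformal pair with $u_iv_i<0$, a contradiction.

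For boxes (2.3) is clear. Each face of a matroid base polytope is the base polytope of a matroid, and its subspace $L$ consists of the vectors with zero sum on each connected component of that matroid; see Ref. [4], Section 2. If $\{i\}$ is a component, then $x_i=0$ on $L$. Otherwise we apply Tutte's theorem (Ref. [13]): for any element of a connected matroid, either its deletion or its contraction is connected. Accordingly, one of the subfaces defined by $x_i=0$ and $x_i=1$ has the subspace $L\cap\{x_i=0\}$.

For a box with nonempty interior, let $u$ lie on the $i$-th axis and let $v_i=0$. Both pairs $u,\pm v$ are conformal. Applying (2.1) to $(x,u,v)$ and to $(x+v,u,-v)$, we obtain equality in (2.1). So the increments of $\mu$ in $x_i$ do not depend on the other variables, and $\mu$ is separable.

(ii) and (iii). In each case there is a matrix $Q$, positive definite on $L_K$, such that

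$$Q_L=\sum_Mc_M\nu_M\nu_M^T,\quad c_M\ge0, \tag{2.4}$$

for each $L\ne\{0\}$, where $M$ runs over the walls of $L$. Under (2.3), take $Q=I$ and write $I_L$ as $\sum_i\pi_i\pi_i^T$, where $\pi_i$ is the projection of the $i$-th coordinate vector onto $L$. If $\dim K=2$, take $Q=\sum\nu_M\nu_M^T$ over the walls of $L_K$. For a regular polytope take $Q=I$. The symmetry group of a face $F$ acts irreducibly on $L_F$, so the sum of $\nu\nu^T$ over the facets of $F$ is a positive multiple of the identity of $L_F$.

Clearly (2.4) gives $Q\in\mathcal Q_+(K)$. In the notation of Proposition 2.4, it also gives $g_L'=\sum_Mc_Mg_M$. If all $d_L(A)\ge0$, induction on $\dim L$ yields $g_L(t)>0$ for $t>0$, so $A\in\mathcal P_0(K)$. The reverse inclusion follows by continuity. □

**Theorem 2.7.** (i) If $K$ is a pointed polyhedral cone, then $\mathcal Q_+(K)\ne\emptyset$ if and only if $K$ is simplicial, i.e. its extreme rays are linearly independent.

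(ii) If $K$ is the Birkhoff polytope of doubly stochastic matrices of order $m\ge3$, then $\mathcal Q_+(K)=\emptyset$.

*Proof.* Given $Q\in\mathcal Q_+(K)$, we write $[x,y]=\langle Qx,y\rangle$.

(i) A simplicial cone is linearly isomorphic to an orthant, so sufficiency follows from Theorem 2.6. Conversely, let $Q\in\mathcal Q_+(K)$. Let $r$ generate an extreme ray and let $r_1,\dots,r_k$ generate the adjacent ones. The only walls of $\operatorname{span}\{r,r_i\}$ are the lines through $r$ and $r_i$. Both pairs $r,\pm r_i$ are therefore conformal, and $[r,r_i]=0$.

Each $x\in K$ can be written as $x=sr+\sum s_ir_i$ with $s\in R$ and $s_i\ge0$, since the $r_i$ generate $K$ modulo the line through $r$. Any two points of $K$ are conformal in $L_K$, so $s=[r,x]/[r,r]\ge0$. Thus $r,r_1,\dots,r_k$ generate $K$. Since $r$ was arbitrary, all extreme rays are pairwise adjacent, hence orthogonal, hence independent.

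(ii) Consider the face of matrices $\operatorname{diag}(X,I)$ with $X$ of order 3. Let $e_1,e_2,e_3$ and $o_1,o_2,o_3$ be its vertices given by even and odd permutations, measured from its barycentre. Then $\sum e_i=\sum o_k=0$. Any even and any odd permutation matrix of order 3 share one unit entry, at which the other four vanish. Setting that entry to zero gives a tetrahedral face $F$ with vertices $e_i,e_j,o_k,o_l$, and all choices $i\ne j$, $k\ne l$ occur.

Let $F'$ be a two-dimensional face of $K$ with $L_{F'}\subset L_F$. On $F'$, the chosen entry and all entries outside $X$ are constant, with values 0 or 1. If one of the first three rows or columns contained a constant 1, at most a $2\times2$ doubly stochastic block would remain free, giving $\dim F'\le1$. So $F'$ is a translate of a facet of $F$.

It follows that each wall of $L_F$ contains one of any two opposite edge directions of $F$. Opposite edges are therefore conformal with both signs, and hence orthogonal. From $[e_i-e_j,o_k-o_l]=0$ we get $[e_i,o_k]=0$ for all $i,k$. Then $[e_i-o_k,e_j-o_l]=0$ gives $[e_i,e_j]+[o_k,o_l]=0$. Summing over $i\neq j$ and $k\ne l$, we obtain $\sum[e_i,e_i]+\sum[o_k,o_k]=0$, a contradiction. □

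## 3. Regularization method

We now turn to problem (1.2) for the following class of mappings.

**(P)** *$G$ is continuously differentiable near $K$, $G'$ is bounded on $K$, and $G'(x)\in\mathcal P_0(K)$ for each $x\in K$.*

The boundedness is automatic if $K$ is a polytope or $G$ is affine. We need a global inversion property, which is a routine combination of known results.

**Proposition 3.1.** Let $\Phi$ be continuously differentiable near $K$. Suppose that, for some $\delta>0$, we have $\Phi'(x)+B\in\mathcal P(K)$ whenever $x\in K$ and $\|B\|<\delta$. Then the inclusion $0\in\Phi(z)+q+N_K(z)$ has a unique solution for each $q$, and this solution is Lipschitz in $q$ with constant $2/\delta$.

*Proof.* Let $A=\Phi'(x)$, $x\in K$. No perturbation of norm less than $\delta$ makes $A_L$ singular, so $\|A_L^{-1}\|\le1/\delta$. The affine pieces of the solution mapping in Proposition 2.1 have linear parts $-A_L^{-1}\Pi_L$, so that mapping is Lipschitz with constant $1/\delta$.

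By Ref. [11], Theorem 2.1, unique Lipschitz solvability of the linearized inclusion passes locally to the nonlinear one, with any larger constant. Hence the closed set

$$\Gamma=\{(z,q)\mid0\in\Phi(z)+q+N_K(z)\}$$

is, near each of its points, the graph of a $(2/\delta)$-Lipschitz function of $q$. The projection $(z,q)\mapsto q$ is thus a local homeomorphism. Every segment can be lifted from any initial point, because a partial lift is Lipschitz and has a limit in $\Gamma$. Besides, $(z,q)\mapsto z-\Phi(z)-q$ is a homeomorphism of $\Gamma$ onto $E$. A local homeomorphism of $E$ which lifts segments is a homeomorphism onto $E$ (Ref. [9]), and the result follows. □

**Theorem 3.2.** Let **(B)**, **(S)** and **(P)** hold. Then, for each $\varepsilon_0>0$, there is $C$ such that for all $\varepsilon\ge\varepsilon_0$, $a$ and $q$ problem (1.2) has a unique solution $z^\varepsilon(q)$, and

$$\|z^\varepsilon(q)-z^\varepsilon(q')\|\le C\|q-q'\|. \tag{3.1}$$

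*Proof.* We first find $\delta>0$ such that

$$G'(x)+Q+B\in\mathcal P(K)\quad\text{if } x\in K,\ Q\in\mathcal Q(K),\ Q\succeq\varepsilon_0\kappa I,\ \|B\|<\delta. \tag{3.2}$$

Suppose that this fails along sequences $x^k$, $Q^k$ and $B^k\to0$. Let $D_1,\dots,D_m$ generate the polyhedral cone $\mathcal Q(K)$. Write $Q^k=\sum t_i^kD_i$ with $t_i^k\ge0$, and set $s_i^k=0.5\min\{t_i^k,1\}$. We may assume that $s_i^k\to s_i$ and $G'(x^k)\to A\in\mathcal P_0(K)$.

We claim that $D=\sum s_iD_i$ belongs to $\mathcal Q_+(K)$. Let $u\in L_K$ and $\langle Du,u\rangle=0$. Then $\langle D_iu,u\rangle=0$ if $s_i>0$, whereas $t_i^k\to0$ if $s_i=0$. So $\langle Q^ku,u\rangle\to0$, which forces $u=0$.

By Proposition 2.4, $A+D$ lies in the open set $\mathcal P(K)$. Hence so does $G'(x^k)+B^k+\sum s_i^kD_i$ for large $k$. The remainder $\sum(t_i^k-s_i^k)D_i$ dominates $0.5Q^k$ on $L_K$, so it lies in $\mathcal Q_+(K)$. Proposition 2.4 now gives $G'(x^k)+B^k+Q^k\in\mathcal P(K)$, a contradiction. This proves (3.2), and we set $C=2/\delta$.

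Since translations preserve **(S)** and $\kappa$, we may take $a=0$. Let $\mu_j$ be mollifications of $\mu$ converging to it locally uniformly. By Proposition 2.3, $\mu_j''\in\mathcal Q(K)$, and also $\mu_j''\succeq\kappa I$. In view of (3.2), Proposition 3.1 applies to $\Phi=G+\varepsilon\mu_j'$. So the assertion holds for each $\mu_j$ with the same constant $C$.

Let $z$ solve (1.2) for $\mu$ and $q$. Then $z$ minimizes $\varepsilon\mu+\langle G(z)+q,\cdot\rangle$ over $K$. Let $z_j$ minimize $\varepsilon\mu_j+\langle G(z)+q,\cdot\rangle$ over $K$. By strong convexity, $z_j\to z$. Moreover, $z_j$ solves (1.2) for $\mu_j$ and

$$q_j=q+G(z)-G(z_j)\to q.$$

Passing to the limit, we see that any two solutions for $\mu$ satisfy (3.1). This gives uniqueness.

A solution $z$ exists for at least one vector $q$: take the minimizer $z$ of $\mu$ over $K$ and $q=-G(z)$. For any $q'$, comparison with the corresponding points $z_j$ by (3.1) shows that the solutions for $\mu_j$ and $q'$ form a bounded sequence. Each of its limit points solves (1.2) for $\mu$ and $q'$. □

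We can now prove our main result.

**Theorem 3.3.** Under **(B)**, the following assertions are equivalent:

(i) $\mu$ is admissible for $K$;

(ii) $\mu$ satisfies **(S)**;

(iii) problem (1.2) has exactly one solution for each $G$ satisfying **(P)** and all $q$, $a$ and $\varepsilon>0$.

Suppose that they hold, that $G$ satisfies **(P)**, and that the solution set of VI (1.1) is nonempty and bounded. Then, for each centre $a$, condition **(H)** is fulfilled, the trajectory $\{z^\varepsilon\mid\varepsilon>0\}$ is bounded, and its limit points as $\varepsilon\searrow0$ solve VI (1.1).

*Proof.* Theorem 3.2 shows that (ii) implies (iii), and Proposition 2.1 shows that (iii) implies (i).

Let (i) hold. If $\dim L\le1$, inequality (2.1) for pairs conformal in $L$ follows from convexity. Let $L=L_F$ with $\dim L\ge2$. The segment joining a strictly conformal pair misses all walls. After a small perturbation, the pair is independent and its segment also misses all members of $\mathcal L$ of codimension at least two in $L$. By continuity, it therefore suffices to prove (2.1) for pairs as in Proposition 2.5. For these we show that

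$$\langle\xi-\eta,v\rangle\ge0\quad\forall x\in E,\ \xi\in\partial\mu(x+u),\ \eta\in\partial\mu(x). \tag{3.3}$$

The hypotheses on $u,v$ are unchanged when $u$ is multiplied by a positive number. Subdividing $[x,x+u]$ and adding the inequalities, we may thus assume that $u$ is so short that the relative interior of $F$ contains points $x^0$ and $x^0+u$. They have the same normal cone $N$, and $N-N=L^\perp$.

If (3.3) fails, Proposition 2.5 with $p=\eta-\xi$ gives $A\in\mathcal P(K)$ such that

$$Au+\xi-\eta=w-w'\quad\text{for some }w,w'\in N.$$

Set $a=x^0-x$, $\varepsilon=1$ and $q=-Ax^0-\eta-w$. Then

$$Ax^0+q+\eta+w=0,\qquad A(x^0+u)+q+\xi+w'=0.$$

So both $x^0$ and $x^0+u$ solve (1.2) with $G(x)=Ax$, contrary to (i). This proves (3.3). Replacing $x$ with $x+tv$ and integrating over $t\in[0,1]$, we obtain (2.1). Hence (ii) holds.

For the last assertion we may take $a=0$. Let $x^*$ solve VI (1.1) and let $\xi\in\partial\mu(x^*)$. Then $x^*=z^\varepsilon(q-\varepsilon\xi)$, so the continuous curve

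$$t\mapsto z^\varepsilon(q-t\varepsilon\xi),\quad t\in[0,1],$$

joins $z^\varepsilon=z^\varepsilon(q)$ to $x^*$. Take an open ball $U$ containing all solutions of VI (1.1). If $z^{\varepsilon_k}\notin U$ for some $\varepsilon_k\searrow0$, these curves meet the boundary of $U$. Passing to the limit in (1.2) then gives a solution of VI (1.1) on that boundary, which is impossible. Hence $z^\varepsilon\in U$ for $\varepsilon\le\varepsilon_0$, with some $\varepsilon_0>0$.

Since $G$ is Lipschitz on $K$, there is $\varepsilon_1\ge\varepsilon_0$ such that $G+\varepsilon\partial\mu$ is strongly monotone on $K$ with constant $\varepsilon\kappa/2$ for $\varepsilon\ge\varepsilon_1$. For these $\varepsilon$ we have $\|z^\varepsilon-x^*\|\le2\|\xi\|/\kappa$. For $\varepsilon\in[\varepsilon_0,\varepsilon_1]$, (3.1) gives $\|z^\varepsilon-x^*\|\le C\varepsilon_1\|\xi\|$. So the trajectory is bounded, and its limit points as $\varepsilon\searrow0$ solve VI (1.1) by continuity.

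Choose $r>0$ greater than all values of $\mu$ on the trajectory and on the solution set. Suppose that a point $x\in K$ with $\mu(x)>r$ violates **(H)**. Then $x$ minimizes $\langle G(x)+q,\cdot\rangle$ over $\{y\in K\mid\mu(y)\le\mu(x)\}$. The Slater condition holds, so the last constraint has a Lagrange multiplier $\varepsilon\ge0$. Hence $x$ either solves VI (1.1) or equals $z^\varepsilon$, contrary to the choice of $r$. □

Combining this theorem with the results of Section 2, we obtain the following.

**Corollary 3.4.** A polyhedron having a vertex possesses an admissible function if and only if it possesses a quadratic one. On a matroid base polytope, every separable strongly convex function is admissible. On a box with a vertex and nonempty interior, the admissible functions are exactly the separable strongly convex ones. On a regular polytope, $\|x\|^2$ is admissible. No function is admissible for a non-simplicial pointed polyhedral cone or for a Birkhoff polytope of order at least three.

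**Remark 3.5.** For affine mappings and quadratic regularizers, the class $\mathcal P_0(K)$ in Theorem 3.3(iii) cannot be enlarged. Indeed, unique solvability of all perturbed problems means that $A+\varepsilon Q\in\mathcal P(K)$ for all $\varepsilon>0$, which gives $A\in\mathcal P_0(K)$. On boxes with the Euclidean regularizer, the results of Refs. [2], [10] need no bound on $G'$. We have not determined whether this bound can be removed for other unbounded polyhedra.
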